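\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wh}{\widehat}
\newcommand{\ve}{\varepsilon}
\newcommand{\MSE}{\mathrm{MSE}_{\mathsf{AMP}}}

\title{Unrolled denoising networks learn Bayes AMP\\ at polynomial depth from a single example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unrolled network replaces the prior-dependent steps of an inference algorithm by trainable ones. Karan, Shah, Chen and Eldar showed that for compressed sensing, unrolled approximate message passing (AMP), trained layer by layer, competes with Bayes AMP in the limit of infinite dimension. Their error bound grows exponentially with the depth $L$, and for a general prior their bound on the width grows exponentially with the inverse accuracy $1/\ve$.

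We prove a finite-dimensional guarantee that is polynomial in both. For any product prior with a fixed number of bounded moments, gradient descent on a single example yields a network whose test error is within $\ve$ of that of Bayes AMP at every layer, with width, training time and required dimension all $\mathrm{poly}(L/\ve)$. Training and testing may share the sensing matrix, and no distance from a phase transition is assumed. The proof rests on two results about AMP itself. State evolution remains valid for polynomially many iterations under a growth condition that does not require contraction. And the Bayes recursion amplifies small per-layer errors by $O(L^3)$, an exponent which is optimal.
\end{abstract}

\tableofcontents

\section{Introduction}

The best known algorithms for many high-dimensional inverse problems need the distribution of the signal as an input. In compressed sensing the standard example is \emph{Bayes AMP}, the version of approximate message passing~\cite{DMM09,BM11} that applies a posterior mean denoiser at each iteration. It is optimal among a broad class of first-order methods~\cite{CMW20}. When the prior is unknown, one can \emph{unroll} the algorithm~\cite{GL10,BSR17,MMB17}: each iteration becomes a layer of a network, and the denoisers are fitted to data.

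Karan, Shah, Chen and Eldar~\cite{KSCE24} gave the first learning guarantee for such a network, which they call LDNet. For a centered $R$-sub-Gaussian product prior whose Gaussian smoothings have $B$-Lipschitz score, their Theorem~2 bounds the mean squared error after layerwise training, up to a constant factor, by
\begin{equation}\label{eq:old}
\MSE(L)+\Bigl(\frac{R^2B^2}{\delta\sigma^7}\Bigr)^{L+1}\ve+o_d(1).
\end{equation}
Here $\MSE(L)$ is the error of Bayes AMP, $\ve$ is the accuracy to which each layer is trained, $\delta$ is the sampling ratio, $\sigma^2$ is the noise variance and $d$ is the dimension.

Three costs in this result are not known to be polynomial. The amplification of $\ve$ is exponential in $L$. The width and the number of samples depend on a complexity measure of the denoisers, whose bound for a general prior is exponential in the inverse accuracy. Finally, the term $o_d(1)$ has no rate, and the general finite-sample theory of AMP~\cite{RV18} reaches only depth of order $\log d/\log\log d$. Depth matters most near the algorithmic threshold, where Bayes AMP itself needs many iterations. This leads to the question:
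\begin{center}
\emph{Can a trained unrolled network match $L$ steps of Bayes AMP to accuracy $\ve$ when its size, its training time and the dimension are all polynomial in $L/\ve$?}
\end{center}

\noindent\textbf{A polynomial guarantee.} We show that it can.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Consider compressed sensing with a Gaussian matrix and a product prior with bounded $40$th moment. Train an LDNet of depth $L$ and width $\mathrm{poly}(L/\ve)$ layer by layer, using $\mathrm{poly}(L/\ve)$ steps of gradient descent on one example. If $d\ge\mathrm{poly}(L/\ve)$, then with probability $1-\ve$ its error on a fresh signal is within $\ve$ of $\MSE(\ell)$ at every layer $\ell\le L$.
\end{theorem}

\noindent In particular, one may take depth $d^{c}$ and accuracy $d^{-c}$ for an absolute constant $c>0$. The exponential factor in Eq.~\eqref{eq:old} becomes $O(L^3)$, and we show that the exponent $3$ cannot be lowered. The analysis in~\cite{KSCE24} uses one coordinate of each example and a new matrix for each example, and leaves the removal of these two restrictions open. We use all coordinates and allow one fixed matrix.

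The forward pass, the squared loss and the layerwise schedule are those of~\cite{KSCE24}. The scalar networks differ. Their theorem uses ReLU units and trains only the hidden weights, whereas we use GELU units, as their experiments do, and train all weights. Our exponents are large and we have not optimized them, apart from the exponent $3$.

\medskip
\noindent\textbf{Proof ideas.} The three parts of the proof are linked by the numbers $\gamma_\ell=\delta^{-1}\E[(f_\ell')^2]$, where $f_\ell$ is the denoiser in layer $\ell$. First, the finite-dimensional errors of AMP grow only polynomially as long as products of consecutive $\gamma_\ell$ do (Theorem~\ref{thm:se}). A single step may expand errors by much more than $\sqrt{\gamma_\ell}$, but the excess is confined to one direction, and we can follow that direction explicitly. Second, for Bayes AMP these products are $O(L^2)$ (Lemma~\ref{lem:depth}). Third, gradient descent with early stopping learns the derivative of the optimal denoiser along with its values (Lemma~\ref{lem:layer}), so the trained network inherits this bound.

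\subsection{Related work}

\paragraph{Unrolled AMP.} These networks were introduced and studied empirically in~\cite{BSR17,MMB17}. The closest work is~\cite{KSCE24}, from which we take the plan of reducing each layer to scalar denoising and then propagating errors through state evolution. We know of no later improvement of its theorem. Furudoi, Takahashi and Ochiai~\cite{FTO26} learn the output denoiser of generalized AMP by score matching, with an asymptotic guarantee that assumes ideal training. Our analysis of one layer uses the standard ideas of random features~\cite{RR08} and lazy training~\cite{COB19}.

\paragraph{Finite-sample theory for AMP.} The results of~\cite{RV18,BHX25} apply to general nonlinearities for up to about $\log d/\log\log d$ iterations. Polynomially many iterations have been reached for spiked models~\cite{LW22,LFW23}, for sparse and robust regression~\cite{LW24}, and for phase retrieval~\cite{CSX26}, with much better exponents than ours. Over such horizons these works control a residual through a contracting recursion, which is verified for the nonlinearities at hand. Jones and Pesenti~\cite{JP25} treat linear iterations by a diagram expansion.

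We borrow from this line of work. The decomposition of an iterate into a Gaussian part and a residual is due to Li and Wei~\cite{LW22} and builds on Bolthausen's conditioning argument~\cite{Bol14}. Second-order expansions of the residual appear in~\cite{LFW23,LW24,CSX26}, and the last of these is organized around Bolthausen's condition, which corresponds to $\gamma_\ell<1$. The new step here is a bound on long products of the linearized maps that needs no contraction. This is needed for a general prior, since Bayes AMP can spend a long time with $\gamma_\ell\ge1$.

\paragraph{Other ways to adapt to the prior.} One can also estimate the prior and insert the estimate into AMP~\cite{KRFU14,ZSF22}. These methods need no labeled example. Their guarantees concern a fixed number of iterations as $d\to\infty$, and they do not address the training of a generic network.

\section{Preliminaries on Bayes AMP and LDNet}

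We write $|a|$ for the Euclidean norm. For $a,b\in\R^k$ we use the normalized quantities $\ip{a}=\frac1k\sum_ia_i$, $\ip{a,b}=\frac1k\sum_ia_ib_i$ and $\|a\|^2=\ip{a,a}$. Scalar functions and products of vectors act entrywise.

\subsection{Compressed sensing}

We observe $y=Ax+\varsigma$, where $A\in\R^{m\times d}$ has i.i.d.\ $\mathsf N(0,1/m)$ entries, $x\sim p^{\otimes d}$, and $\varsigma\sim\mathsf N(0,\sigma^2I_m)$ with $\sigma>0$, all independent. Put $\delta=m/d$. Given denoisers $f_\ell:\R\to\R$, AMP starts from $x_0=0$, $v_0=y$ and iterates
\begin{equation}\label{eq:amp}
r_\ell=A^\top v_\ell+x_\ell,\qquad x_{\ell+1}=f_\ell(r_\ell),\qquad v_{\ell+1}=y-Ax_{\ell+1}+\tfrac1\delta\ip{f_\ell'(r_\ell)}v_\ell .
\end{equation}
Let $X\sim p$ and $Z\sim\mathsf N(0,1)$ be independent, and put $Y_s=X+\sqrt sZ$ and $\Risk(f;s)=\E(f(Y_s)-X)^2$. The \emph{state evolution} of $(f_\ell)$ is the sequence
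\begin{equation}\label{eq:se}
s_0=\sigma^2+\tfrac1\delta\E X^2,\qquad s_{\ell+1}=\sigma^2+\tfrac1\delta\Risk(f_\ell;s_\ell).
\end{equation}
Let $f^*_s(u)=\E[X\mid Y_s=u]$ and $M(s)=\Risk(f_s^*;s)$, so that
\begin{equation}\label{eq:pyth}
\Risk(f;s)-M(s)=\E\,(f(Y_s)-f_s^*(Y_s))^2 .
\end{equation}
Bayes AMP uses $f_\ell=f^*_{s_\ell^*}$, where
\[
s_0^*=s_0,\qquad s^*_{\ell+1}=F(s^*_\ell),\qquad F(s)=\sigma^2+M(s)/\delta .
\]
Our benchmark is its state evolution error $\MSE(\ell)=M(s_\ell^*)$.

\subsection{Unrolling and layerwise training}\label{sec:arch}

\paragraph{Architecture.} An LDNet of depth $L$ is the iteration in Eq.~\eqref{eq:amp} for $0\le\ell\le L$, with each $f_\ell$ a neural network. We use one hidden layer of width $N$:
\begin{equation}\label{eq:net}
f_\theta(u)=\frac1{\sqrt N}\sum_{j=1}^Na_j\,\phi(w_ju+b_j),\qquad \phi(u)=u\,\Phi(\omega u),\qquad\theta=(a,w,b).
\end{equation}
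Here $\Phi$ is the standard Gaussian distribution function, so $\phi$ is the GELU activation with sharpness $\omega$. It satisfies $|\phi(u)|\le|u|$, $|\phi'|\le2$, $|\phi''|\le\omega$, $|\phi'''|\le\omega^2$ and $\phi(u)-\phi(-u)=u$.

\paragraph{Training.} We are given one example $(A,y,x)$ and an integer $D$, and we set $\omega=D^{12}$. For $\ell=0,\dots,L$ we do the following.
\begin{enumerate}
\item Compute $r_\ell$ from Eq.~\eqref{eq:amp}, using the frozen denoisers $\wh f_0,\dots,\wh f_{\ell-1}$.
\item Set $a=0$ and draw fresh i.i.d.\ weights $w_j,b_j\sim\mathsf N(0,1)$.
\item Run $D^{51}$ steps of gradient descent with step size $1/D$ on $\wh\Risk(\theta)=\|f_\theta(r_\ell)-x\|^2$, updating all of $\theta$. Let $\wh f_\ell$ be the last iterate.
\end{enumerate}

\section{Provably learning Bayes AMP at polynomial depth}

We make one assumption on the prior. It holds for every sub-Gaussian distribution, and it asks for neither centering nor a Lipschitz score.

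\begin{assumption}\label{asm}
$\E|X|^{40}\le R^{40}$.
\end{assumption}

\noindent Section~\ref{sec:statement} states the main result. Sections~\ref{sec:se} and~\ref{sec:uniform} establish state evolution, Section~\ref{sec:layer} analyzes the training of one layer, and Section~\ref{sec:depth} bounds the propagation of errors. Section~\ref{sec:together} combines them, and Section~\ref{sec:sharp} gives the lower bound.

\subsection{Proof preliminaries and theorem statement}\label{sec:statement}

\paragraph{Constants.} The letter $C$ denotes absolute constants, which may change from line to line. The symbols $\lesssim$ and $O(\cdot)$ hide a factor $(2+R+\sigma+1/\sigma)^{C(\delta)}$, where $C(\delta)$ is bounded on compact subsets of $(0,\infty)$. We write $C_0$ for a sufficiently large factor of this form. In particular, $C_0$ exceeds every hidden factor, and for fixed $\delta$ it is polynomial in $R$, $\sigma$ and $1/\sigma$.

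\paragraph{Stable sequences.} The following notion takes the place of contraction.

\begin{definition}
For $K\ge1$, a nonnegative sequence is \emph{$K$-stable} if every product of consecutive terms is at most $K$.
\end{definition}

\begin{lemma}\label{lem:stable}
Let $\gamma_1,\dots,\gamma_T$ be $K$-stable and let $\rho\ge0$.
\begin{enumerate}
\item[(i)] If $0\le\gamma'_j\le\gamma_j+1/(KT)$ for all $j$, then $(\gamma_j')$ is $3K$-stable.
\item[(ii)] If $e_1\le\rho$ and $e_{j+1}\le\gamma_je_j+\rho$ for all $j$, then every $e_j$ is at most $(T+1)K\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), expand the product of $\gamma_j+1/(KT)$ over an interval. In a term with $k$ factors $1/(KT)$, the other factors form at most $k+1$ intervals. The total is at most $\sum_k\binom Tk(KT)^{-k}K^{k+1}\le3K$. For (ii), unroll the recursion.
\end{proof}

\paragraph{The scalar channel.} On average, the optimal denoiser is smooth for every prior.

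\begin{lemma}\label{lem:scalar}
For $s>0$, with $f^*=f_s^*$ and $Y=Y_s$,
\[
M'(s)=\E f^{*\prime}(Y)^2\le3,\qquad \E f^{*\prime}(Y)^4\le105,\qquad \E f^{*\prime\prime}(Y)^2\le\frac{1000}s,\qquad |M''(s)|\le\frac{1000}s .
\]
\end{lemma}

\begin{proof}
Let $\mu_k$ be the $k$th central moment of $X$ given $Y$. Differentiating Bayes' formula gives $f^{*\prime}(Y)=\mu_2/s$ and $f^{*\prime\prime}(Y)=\mu_3/s^2$. By~\cite{GWSV11}, $M$ is smooth, and its first two derivatives with respect to $1/s$ are $-\E\mu_2^2$ and $\E[2\mu_2^3-\mu_3^2]$. Hence
\[
M'=\E\mu_2^2/s^2,\qquad M''=\E[2\mu_2^3-\mu_3^2]/s^4-2\E\mu_2^2/s^3 .
\]
Since $X-\E[X\mid Y]=-\sqrt s\,(Z-\E[Z\mid Y])$, Jensen's inequality gives $\E\mu_2^k\le s^k\E Z^{2k}$ and $\E\mu_3^2\le2^6s^3\E Z^6=960s^3$.
\end{proof}

\paragraph{Main result.} Our guarantee for the trained network is as follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_1$ such that the following holds under Assumption~\ref{asm}. Let $L\ge1$ and
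\[
D\ge C_0L^6,\qquad N\ge D^{200},\qquad d\ge N^{C_1}.
\]
Train an LDNet on one example as in Section~\ref{sec:arch}. Run it on $y'=A'x'+\varsigma'$, where $(x',\varsigma')$ is a fresh draw and $A'$ is either $A$ or an independent copy of $A$, and call its estimates $\wh x'_{\ell+1}$. With probability at least $1-1/D$, for all $0\le\ell\le L$,
\begin{equation}\label{eq:main}
\Bigl|\tfrac1d\,|\wh x'_{\ell+1}-x'|^2-\MSE(\ell)\Bigr|\le C_0L^3D^{-38}
\qquad\text{and}\qquad
\E\bigl(\wh f_\ell(Y_{s_\ell^*})-f^*_{s_\ell^*}(Y_{s_\ell^*})\bigr)^2\le D^{-30},
\end{equation}
where the expectation is over $X$ and $Z$ only.
\end{theorem}

\noindent Each layer is trained to accuracy $O(D^{-38})$, so $C_0L^3$ is the counterpart of the exponential factor in Eq.~\eqref{eq:old}. Taking $D=\lceil C_0L^6/\ve\rceil$ and $N=D^{200}$ gives the informal statement.

\subsection{State evolution for polynomially many iterations}\label{sec:se}

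We begin with a symmetric iteration, which contains Eq.~\eqref{eq:amp} as a special case. Let $W\in\R^{n\times n}$ be symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. For $0\le t\le T$ let $g_t(u)=(g_{t,i}(u_i))_{i\le n}$, where the $g_{t,i}$ are deterministic $C^3$ functions and $g_0$ is a constant map. Starting from $u_0=h_{-1}=0$, set
\begin{equation}\label{eq:sym}
h_t=g_t(u_t),\qquad u_{t+1}=Wh_t-\ip{g_t'(u_t)}h_{t-1}.
\end{equation}
Define
\[
S_t=\|h_{t-1}\|^2,\qquad\Psi_t(s)=\frac1n\sum_i\E\, g_{t,i}(\sqrt sZ)^2,\qquad\Gamma_t(s)=\frac1n\sum_i\E\, g'_{t,i}(\sqrt sZ)^2 .
\]

\begin{theorem}\label{thm:se}
There is an absolute constant $C_2$ such that the following holds. Suppose that $\max(C_2,T,\log n)\le\Lambda\le n^{1/C_2}$, that $\|g_t(0)\|\le\Lambda$, and that the first three derivatives of every $g_{t,i}$ are bounded by $\Lambda$. Then with probability at least $1-e^{-\Lambda}$, for every $1\le t\le T$: if $S_1,\dots,S_t\le\Lambda$ and $(\Gamma_j(S_j))_{1\le j<t}$ is $\Lambda$-stable, then
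\[
|S_{t+1}-\Psi_t(S_t)|\le\Lambda^{C_2}/\sqrt n .
\]
\end{theorem}

\noindent All the probability in the proof is contained in the next lemma, whose part (a) is a form of the decomposition of~\cite{LW22}. Adjoints and orthonormality refer to $\ip{\cdot,\cdot}$.

\begin{lemma}\label{lem:gauss}
In the setting of Theorem~\ref{thm:se}, on an enlarged probability space, there are a subspace $\cV$ containing $h_0,\dots,h_T$ and a linear map $J:\R^n\to\R^n$ vanishing on $\cV^\perp$ with the following property. For $a\in\cV$ put
\[
\cT_{t,a}\,\zeta=J^*\bigl(g_t'(Ja)\,\zeta\bigr)-\ip{g_t''(Ja),\zeta}\,a ,
\]
and let $\eta=\Lambda^C/\sqrt n$, where $C$ does not depend on $C_2$. With probability at least $1-e^{-\Lambda}$, for all $t,k\le T$, all $a,a'\in\cV$ with $\|a\|^2,\|a'\|^2\le\Lambda$, and all $w\in\R^n$:
\begin{enumerate}
\item[(a)] $\|(W-J-J^*)a\|\le\eta$ and $\|J^*w\|\le\frac\Lambda n\sum_i|w_i|$;
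\item[(b)] $\bigl|\|g_t(Ja)\|^2-\Psi_t(\|a\|^2)\bigr|\le\eta$ and $\|J^*g_t(Ja)-\ip{g_t'(Ja)}a\|\le\eta$;
\item[(c)] $\|\cT_{t,a}^*w\|^2\le(\Gamma_t(\|a\|^2)+\eta)\|w\|^2+\Lambda^2\ip{a,w}^2$;
\item[(d)] $\|\cT_{t,a}\,g_k(Ja')-\kappa a'\|\le\eta$ for a scalar $\kappa$ with $\kappa^2\le\Gamma_t(\|a\|^2)\,\Gamma_k(\|a'\|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Apply Gram--Schmidt to $h_0,\dots,h_T$ to get orthonormal $q_0,\dots,q_T$. If $h_t$ lies in the span of the earlier $q_j$, choose $q_t$ orthogonal to them by a fixed measurable rule. Let $P_t$ project onto the span of $q_0,\dots,q_{t-1}$, and put $\widetilde G_t=P_t^\perp Wq_t$.

The vector $q_t$ is determined by $Wq_0,\dots,Wq_{t-1}$. Given these, $P_t^\perp WP_t^\perp$ is distributed as $P_t^\perp W'P_t^\perp$ for an independent copy $W'$ of $W$. This follows by induction, since the law of $W$ is rotation invariant and its first column is independent of the remaining minor. So $\widetilde G_t$ is conditionally a centered Gaussian with covariance $P_{t+1}^\perp+2(P_{t+1}-P_t)$. With fresh standard Gaussian vectors $G_t'$, set
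\[
G_t=P_{t+1}^\perp\widetilde G_t+2^{-1/2}(P_{t+1}-P_t)\widetilde G_t+P_tG_t' .
\]
Each $G_t$ is standard Gaussian given $(Wq_j,G'_j)_{j<t}$, so $G_0,\dots,G_T$ are i.i.d. Let $\cV$ be the span of the $q_j$, and let $J=\sum_jG_j\ip{q_j,\cdot}$.

\emph{Part (a).} Let $G^{(i)}\in\R^{T+1}$ be the $i$th row of the matrix $(G_0,\dots,G_T)$. The variables $|G^{(i)}|^2$ and $|P_{t+1}G_t|^2$ are chi-squared with at most $\Lambda+1$ degrees of freedom, so each exceeds $\Lambda^2$ with probability at most $e^{-\Lambda^2/4}$. As $n\le e^\Lambda$, we may assume that none does. Then the entries of $Jw'$ are at most $\Lambda\|w'\|$ in absolute value for every $w'$, which gives the second claim by duality. By symmetry of $W$,
\[
Wq_t=\widetilde G_t+\sum_{j<t}\ip{\widetilde G_j,q_t}q_j,\qquad\text{while}\qquad (J+J^*)q_t=G_t+\sum_{j\le T}\ip{G_j,q_t}q_j .
\]
Both $\|G_j-\widetilde G_j\|$ and, for $j\ge t$, $|\ip{G_j,q_t}|$ are at most $\|P_{j+1}G_j\|\le\Lambda/\sqrt n$. This gives the first claim.

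\emph{Parts (b)--(d).} The maps $J^*$ and $\cT_{t,a}$ take values in $\cV$, and
\[
\cT_{t,a}^*w=g_t'(Ja)\,Jw-g''_t(Ja)\ip{a,w}
\]
depends only on the projection of $w$ onto $\cV$. It is therefore enough to consider unit vectors $w\in\cV$, and to test the vectors in (b) and (d) against them. Let $\vartheta=(\alpha,\alpha',\beta)$ be the coordinates of $(a,a',w)$ in the basis $(q_j)$, and let $z,z',z_w$ be the dot products of $G^{(i)}$ with $\alpha,\alpha',\beta$. Write $g=g_{t,i}$ and $\Xi=g'(z)z_w-g''(z)\,\alpha\cdot\beta$. We must control the averages over $i$ of
\begin{equation}\label{eq:four}
g(z)^2-g(0)^2,\qquad z_wg(z)-g'(z)\,\alpha\cdot\beta,\qquad\Xi^2,\qquad\Xi\,g_{k,i}(z').
\end{equation}
For deterministic $\vartheta$, Gaussian integration by parts shows that the second expression has mean zero. It also gives $\E[\Xi H]=\E[g'(z)\,\partial_\beta H]$ for $C^1$ functions $H$ of $G^{(i)}$ with polynomially bounded gradient, where $\partial_\beta$ is the derivative in the direction $\beta$. Take $H=g_{k,i}(z')$. Then take $H=\Xi$ and integrate by parts once more. The results are
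\[
\E[\Xi\,g_{k,i}(z')]=(\alpha'\cdot\beta)\,\E[g'(z)g_{k,i}'(z')],\qquad
\E\,\Xi^2=|\beta|^2\,\E g'(z)^2+(\alpha\cdot\beta)^2\,\E g''(z)^2 .
\]
Put $\kappa=\frac1n\sum_i\E[g'_{t,i}(z)g'_{k,i}(z')]$, which obeys the stated bound by Cauchy--Schwarz. Parts (b)--(d) follow once the four averages are within $\eta$ of their means uniformly in $\vartheta$.

On the set $|\alpha|^2,|\alpha'|^2\le\Lambda$, $|\beta|\le1$, each expression in Eq.~\eqref{eq:four} and its gradient in $\vartheta$ are bounded by $\Lambda^Cc_i(1+|G^{(i)}|)^3$. Here $c_i=1+|g_{t,i}(0)|+|g_{k,i}(0)|$, so $\|c\|\le3\Lambda$. Multiply the $i$th summand by $\mathbf 1\{|G^{(i)}|\le\Lambda\}$. This changes nothing on the event above. By Cauchy--Schwarz it changes the means by at most $\Lambda^Ce^{-\Lambda^2/8}\le\Lambda^C/\sqrt n$. By Hoeffding's inequality, each truncated average is within $\Lambda^C/\sqrt n$ of its mean with probability at least $1-e^{-\Lambda^3}$. The truncated averages and their means are $\Lambda^C$-Lipschitz in $\vartheta$, and the parameter set has an $n^{-1/2}$-net of size $e^{C\Lambda^2}$. A union bound over this net and over $t,k$ finishes the proof.
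\end{proof}

\noindent Bounding $\ip{a,w}$ in (c) by Cauchy--Schwarz would lose a factor at every iteration. Part (d) avoids this loss: the linearized map sends each iterate to a multiple of the preceding one, up to a small error.

\begin{proof}[Proof of Theorem~\ref{thm:se}]
Work on the event of Lemma~\ref{lem:gauss}, and fix $t$ satisfying the hypotheses. Put
\[
z_j=Jh_{j-1},\qquad\zeta_j=u_j-z_j,\qquad\cT_j=\cT_{j,h_{j-1}},\qquad\Gamma_j=\Gamma_j(S_j),\qquad\rho=2\Lambda^6\eta .
\]
Note that $\zeta_0=0$ and $\Gamma_0=0$, and that $\Lambda^7\rho\le1/4$ if $C_2$ is large. We show by induction that $\|\zeta_j\|\le\rho$ for all $j\le t$. Suppose this holds for $j\le k$, where $k<t$.

\emph{Step 1: linearization.} For $j\le k$,
\[
\zeta_{j+1}=(W-J-J^*)h_j+J^*g_j(z_j+\zeta_j)-\ip{g_j'(z_j+\zeta_j)}h_{j-1}.
\]
Expand $g_j$ and $g_j'$ to first order around $z_j$. Both remainders are entrywise at most $\Lambda\zeta_j^2/2$. By (a) and (b),
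\begin{equation}\label{eq:lin}
\zeta_{j+1}=\cT_j\zeta_j+e_j,\qquad\|e_j\|\le2\eta+\Lambda^2\rho^2 .
\end{equation}

\emph{Step 2: products of the linearized maps.} Fix a unit vector $w_{k+1}$. Define $w_j=\cT_j^*w_{j+1}$ for $j=k,\dots,1$, and let $\Omega=\max_j\|w_j\|$. We claim that $\Omega\le\Lambda^4$.

By (c), $\cT_j$ has operator norm at most $2\Lambda^{3/2}$. Also $\|h_i-g_i(z_i)\|\le\Lambda\rho$ for $i\le k$. So (d) gives, for $0\le i\le k$ and $1\le j\le k$,
\[
|\ip{h_i,w_j}|=|\ip{\cT_jh_i,w_{j+1}}|\le\sqrt{\Gamma_i\Gamma_j}\;|\ip{h_{i-1},w_{j+1}}|+\Lambda^3\rho\,\Omega .
\]
Iterate this inequality until the first index reaches $-1$ or the second reaches $k+1$, which takes at most $\Lambda$ steps. The final inner product is at most $\sqrt\Lambda$. Each accumulated coefficient is the geometric mean of two products of consecutive $\Gamma$'s, so it is at most $\Lambda$. Hence
\[
|\ip{h_i,w_j}|\le\Lambda^{3/2}+\Lambda^5\rho\,\Omega\qquad(0\le i\le k,\ 1\le j\le k+1).
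\]
Inserting this into (c) gives
\[
\|w_j\|^2\le(\Gamma_j+\eta)\|w_{j+1}\|^2+\Lambda^2(\Lambda^{3/2}+\Lambda^5\rho\,\Omega)^2 .
\]
As $\eta\le\Lambda^{-2}$, the two parts of Lemma~\ref{lem:stable} yield
\[
\Omega\le2\Lambda^2(\Lambda^{3/2}+\Lambda^5\rho\,\Omega)\le2\Lambda^{7/2}+\Omega/2 .
\]
Thus $\Omega\le4\Lambda^{7/2}\le\Lambda^4$.

\emph{Step 3: closing the induction.} By Eq.~\eqref{eq:lin},
\[
\ip{\zeta_{k+1},w_{k+1}}=\sum_{j=0}^k\ip{e_j,w_{j+1}}\le\Lambda^5(2\eta+\Lambda^2\rho^2)\le\rho .
\]
Since $w_{k+1}$ was an arbitrary unit vector, $\|\zeta_{k+1}\|\le\rho$.

We conclude that $\|h_t-g_t(z_t)\|\le\Lambda\rho$. The theorem now follows from (b) and the bound $\Psi_t(S_t)\le4\Lambda^3$.
\end{proof}

\subsection{Uniform state evolution for unrolled networks}\label{sec:uniform}

We return to compressed sensing. For denoisers $f_0,\dots,f_\ell$ with state evolution $(s_j)$, put
\[
\gamma_j=\tfrac1\delta\,\E f_j'(Y_{s_j})^2,\qquad\beta_j=\tfrac1\delta\,|\partial_s\Risk(f_j;s_j)| .
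\]
The first sequence governs the error made in each step. The second governs how Eq.~\eqref{eq:se} propagates that error.

\begin{definition}
A $C^3$ function $f$ is \emph{$B$-regular} if $|f(0)|$ and its first three derivatives are bounded by $B$. A sequence $f_0,\dots,f_\ell$ of $B$-regular functions is \emph{$B$-admissible} if $\ell,s_0,\dots,s_\ell\le B$ and both $(\gamma_j)_{j<\ell}$ and $(\beta_j)_{j<\ell}$ are $B$-stable.
\end{definition}

\noindent The last function $f_\ell$ only has to be regular. This will let us control the training loss at all parameter values.

Let $P$ be the distribution function of $p$, and let $\wh P$ be the empirical distribution function of the entries of $x$. Call $(x,\varsigma)$ \emph{typical} if
\[
\bigl|\|\varsigma\|^2-\sigma^2\bigr|\le d^{-1/4}\qquad\text{and}\qquad\int(1+|u|)\,|\wh P(u)-P(u)|\,du\le d^{-1/4}.
\]
Since $\E|\wh P(u)-P(u)|\le(\Pr[|X|\ge|u|]/d)^{1/2}$, Markov's inequality shows that this has probability $1-O(d^{-1/4})$. For typical $x$, integration by parts gives
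\begin{equation}\label{eq:typ}
|\ip{\psi(x)}-\E\psi(X)|\le K d^{-1/4}\qquad\text{whenever }|\psi'(u)|\le K(1+|u|).
\end{equation}

\begin{lemma}\label{lem:fixed}
Let $B\ge C_0$ and $d\ge B^{C_3}$, for a large absolute constant $C_3$. Fix a typical pair $(x,\varsigma)$ and a $B$-admissible sequence $f_0,\dots,f_\ell$. With probability at least $1-d^{-B^{10}}$ over $A$,
\[
\bigl|\|f_\ell(r_\ell)-x\|^2-\Risk(f_\ell;s_\ell)\bigr|\le\tfrac12d^{-1/5}.
\]
\end{lemma}

\begin{proof}
Let $n=m+d$ and $c=\sqrt{n/m}$, and realize $A/c$ as the upper right block of $W$. Writing $u=(u^{(1)},u^{(2)})\in\R^m\times\R^d$, take
\[
g_0=c\,(0,-x),\qquad g_{2j+1}(u)=c\,(\varsigma-u^{(1)},0),\qquad g_{2j+2}(u)=c\,\bigl(0,f_j(x+u^{(2)})-x\bigr).
\]
Then $\ip{g'_{2j+1}}=-1/c$ and $\ip{g'_{2j+2}(u)}=\ip{f_j'(x+u^{(2)})}/(c\delta)$. By induction, Eq.~\eqref{eq:sym} reproduces Eq.~\eqref{eq:amp}, with $h_{2j}=c(0,x_j-x)$, $h_{2j+1}=c(v_j,0)$ and $u^{(2)}_{2j+2}=r_j-x$. In particular $S_{2j+1}=\|x_j-x\|^2/\delta$ and $S_{2j+2}=\|v_j\|^2$. Apply Theorem~\ref{thm:se} with $T=2\ell+2$ and $\Lambda=B^{10}\log d$. Its error term is at most $d^{-1/4}$.

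For odd $t$ we have $\Psi_t(s)=\|\varsigma\|^2+s$ and $\Gamma_t=1$. For $t=2j+2$ and $s\in[\sigma^2/2,B+1]$, Eq.~\eqref{eq:typ} shows that $\Psi_t(s)$ and $\Gamma_t(s)$ are within $B^Cd^{-1/4}$ of $\Risk(f_j;s)/\delta$ and $\E f_j'(Y_s)^2/\delta$, respectively. The heat equation gives
\begin{equation}\label{eq:heat}
\partial_s\Risk(f;s)=\E\bigl[f'(Y_s)^2+(f(Y_s)-X)f''(Y_s)\bigr].
\end{equation}
So by regularity, $\partial_s\Risk(f_j;s)$ and $\E f_j'(Y_s)^2$ are bounded by $B^C$ and are $B^C$-Lipschitz on that interval.

Let $E_{2j+1}=|S_{2j+1}-(s_j-\sigma^2)|$ and $E_{2j+2}=|S_{2j+2}-s_j|$. Then $E_1\lesssim d^{-1/4}$. Suppose that $E_1,\dots,E_t\le d^{-1/5}$ for some $t\le T$. Then $S_1,\dots,S_t\le B+1$, and $\Gamma_{2j+2}(S_{2j+2})\le\gamma_j+B^Cd^{-1/5}$ whenever $2j+2<t$. By Lemma~\ref{lem:stable}(i), the hypotheses of Theorem~\ref{thm:se} hold at all times $k\le t$. Taylor's formula and $E_k^2\le d^{-1/4}$ then give
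\[
E_{k+1}\le B^Cd^{-1/4}+\begin{cases}E_k&\text{if $k$ is odd,}\\ \beta_jE_k&\text{if }k=2j+2.\end{cases}
\]
These multipliers form a $B^C$-stable sequence, because $\beta_\ell\le B^C$. By Lemma~\ref{lem:stable}(ii), $E_{t+1}\le B^Cd^{-1/4}\le d^{-1/5}$, with $C$ independent of $t$. This closes the induction. The quantity in the statement equals $\delta E_{T+1}\le B^Cd^{-1/4}\le\frac12d^{-1/5}$.
\end{proof}

\noindent Trained denoisers depend on $A$. The failure probability above is small enough to handle this by a union bound. Let $\Theta=[-N,N]^{3N}$. Since $\omega\le N$, the network $f_\theta$ is $N^7$-regular for every $\theta\in\Theta$.

\begin{lemma}\label{lem:uniform}
In the setting of Theorem~\ref{thm:main}, the following holds with probability $1-O(d^{-1/4})$ over $(A,x,\varsigma)$. For every $\ell\le L$ and every $N^7$-admissible sequence $f_{\theta_0},\dots,f_{\theta_\ell}$ with parameters in $\Theta$,
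\[
\bigl|\|f_{\theta_\ell}(r_\ell)-x\|^2-\Risk(f_{\theta_\ell};s_\ell)\bigr|\le d^{-1/5}.
\]
\end{lemma}

\begin{proof}
We may assume that $(x,\varsigma)$ is typical and that $A$ has operator norm $O(1)$. For parameters in $\Theta$, one layer multiplies $1+\|x_j\|+\|v_j\|+s_j$ by at most $N^C\le d$. So all iterates are bounded by $d^{CL}$. Moreover $f_\theta(u)$ and $f'_\theta(u)$ are $N^C(1+|u|)$-Lipschitz in $\theta$. On this bounded region, one step of Eqs.~\eqref{eq:amp} and~\eqref{eq:se} is therefore $d^{CL}$-Lipschitz in its input and parameters. Composing the steps, both terms in the statement are $d^{CL^2}$-Lipschitz on $\Theta^{\ell+1}$.

The admissible parameter sequences form a deterministic subset of $\Theta^{\ell+1}$. Take a net inside this subset, fine enough that passing to the nearest net point changes each term by at most $1/d$. It needs at most $d^{CNL^3}\le d^{CN^4}$ points. Apply Lemma~\ref{lem:fixed} with $B=N^7$ to each point and each $\ell$, and take a union bound.
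\end{proof}

\subsection{Learning a denoiser and its derivative in one layer}\label{sec:layer}

A small excess risk does not by itself control $\gamma_j$ or $\beta_j$, since a function can be close to $f^*_s$ and still oscillate rapidly. The next lemma shows that gradient descent does not produce such a function. Throughout this subsection, $D$ and $N$ are as in Theorem~\ref{thm:main} and $\sigma^2\le s\le s_0+1$.

\begin{lemma}\label{lem:layer}
Let $r,x\in\R^d$ be fixed vectors for which $\wh\Risk(\theta)=\|f_\theta(r)-x\|^2$ satisfies
\begin{equation}\label{eq:U}
|\wh\Risk(\theta)-\Risk(f_\theta;s)|\le D^{-38}\qquad\text{for all }\theta\in\Theta .
\end{equation}
With probability at least $1-D^{-100}$ over the initialization, gradient descent as in Section~\ref{sec:arch} returns a network $f$ with parameters in $\Theta$ such that $\sup|f'|\lesssim D^6$ and
\begin{gather}
\Risk(f;s)-M(s)\lesssim D^{-38},\label{eq:excess}\\
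|\E f'(Y_s)^2-M'(s)|+|\partial_s\Risk(f;s)-M'(s)|\lesssim D^{-1/2}.\label{eq:deriv}
\end{gather}
\end{lemma}

\noindent We first construct a near-optimal network of infinite width with small coefficients.

\begin{lemma}\label{lem:approx}
There is a function $c:\R^2\to\R$ with $\sup|c|\lesssim D^6$ such that $\tilde g(u)=\E[c(w,b)\phi(wu+b)]$, where $(w,b)\sim\mathsf N(0,I_2)$, satisfies $\Risk(\tilde g;s)-M(s)\lesssim D^{-38}$.
\end{lemma}

\begin{proof}
Let $X_D$ be $X$ clipped to $[-D,D]$. Let $g_D$ and $M_D$ be the posterior mean and the minimum risk for estimating $X_D$ from $X_D+\sqrt sZ$. The formulas in the proof of Lemma~\ref{lem:scalar} give $|g_D|\le D$, $|g_D'|\le D^2/s$ and $|g_D''|\le2D^3/s^2$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Put $g(u)=g_D(u)\chi(u/D)$, so that $\sup|g''|\lesssim D^3$.

Using the clipped version of $f_s^*$ to estimate $X_D$ shows that $M_D\le M(s)+4D^2\Pr[|X|>D]$. On the event $|X|,\sqrt s|Z|\le D$ we have $X=X_D$ and $g(Y_s)=g_D(Y_s)$. By Assumption~\ref{asm},
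\[
\Risk(g;s)\le M_D+4\E\bigl[X^2\mathbf 1\{|X|>D\}\bigr]+4D^2\Pr[\sqrt s|Z|>D]\le M(s)+O(D^{-38}).
\]
We have $g(u)=\int g''(t)(u-t)_+\,dt$, and $\int|\phi(wv)/w-v_+|\,dv=1/(2\omega^2w^2)$ for $w>0$. Hence the function
\[
\tilde g(u)=D\int_{1/D}^{2/D}\!\!\int g''(t)\,\frac{\phi(w(u-t))}w\,dt\,dw
\]
satisfies $\sup|\tilde g-g|\lesssim D^5/\omega^2=D^{-19}$. The risk bound follows from Eq.~\eqref{eq:pyth} and the triangle inequality.

Substituting $b=-wt$ writes $\tilde g(u)$ as the integral of $\phi(wu+b)$ against the weight $Dw^{-2}g''(-b/w)\mathbf 1\{1\le Dw\le2\}$. This weight is $O(D^6)$. It is supported in $[0,2]\times[-6,6]$, where the Gaussian density is bounded below. Dividing by that density gives $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
The zero function and the identity have parameters in $\Theta$, so Eq.~\eqref{eq:U} gives $\|x\|,\|r\|\lesssim1$. Write $\xi_j=(w_j,b_j)$, and let $(a^k,\xi^k)$, $0\le k\le k_*=D^{51}$, be the iterates of gradient descent.

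\emph{Step 1: a comparator.} Put $a^\circ_j=c(\xi_j^0)/\sqrt N$, so that $|a^\circ|\lesssim D^6$. The network with parameters $(a^\circ,\xi^0)$ is an average of $N$ i.i.d.\ functions with mean $\tilde g$. Its expected squared distance from $\tilde g$ in $L^2(Y_s)$ is $O(D^{12}/N)$. By the inequalities of Markov and Chebyshev, with probability at least $1-D^{-100}$ this squared distance is at most $D^{-38}$ and $\frac1N\sum_j|\xi_j^0|^4\le9$. We work on this event. With $Q(a)=\wh\Risk(a,\xi^0)$, Eq.~\eqref{eq:U} gives $Q(a^\circ)\le M(s)+O(D^{-38})$.

\emph{Step 2: frozen hidden weights.} Write $f_{(a,\xi)}(r)=U_\xi a$, where $U_\xi$ maps $(\R^N,|\cdot|)$ to $(\R^d,\|\cdot\|)$. By Cauchy--Schwarz, $U_{\xi^0}$ has norm $O(1)$. So $Q$ is a convex quadratic whose Hessian has norm at most $D$. Let $\bar a^k$ be gradient descent on $Q$ from $0$ with step size $1/D$. The values $Q(\bar a^k)$ are nonincreasing, and for every $a$ we have the standard inequality
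\[
Q(\bar a^{i+1})-Q(a)\le\tfrac D2\bigl(|\bar a^i-a|^2-|\bar a^{i+1}-a|^2\bigr).
\]
Summing it gives
\begin{equation}\label{eq:gd}
|\bar a^k-a|^2+\frac2D\sum_{i=1}^k\bigl(Q(\bar a^i)-Q(a)\bigr)\le|a|^2 .
\end{equation}
Taking $a=0$ gives $|\bar a^k|^2\lesssim D^{50}$, so $(\bar a^k,\xi^0)\in\Theta$. Then Eq.~\eqref{eq:U} yields $Q(\bar a^k)\ge M(s)-D^{-38}\ge Q(a^\circ)-O(D^{-38})$. Taking $a=a^\circ$ in Eq.~\eqref{eq:gd}, we now obtain
\[
\max_{k\le k_*}|\bar a^k|\lesssim D^6\qquad\text{and}\qquad Q(\bar a^{k_*})\le M(s)+O(D^{-38}).
\]

\emph{Step 3: moving hidden weights.} If $|\xi-\xi^0|\le1$, then $U_\xi-U_{\xi^0}$ has norm $O(N^{-1/2})$, because $|\phi'|\le2$. In the same region,
\[
|\nabla_\xi\wh\Risk(a,\xi)|\lesssim N^{-1/2}|a|(1+|a|),\qquad|\nabla_a\wh\Risk(a,\xi)-\nabla Q(a)|\lesssim N^{-1/2}(1+|a|).
\]
Suppose that $|a^i|\le D^7$ and $|\xi^i-\xi^0|\le1$ for all $i<k$. We have $N^{-1/2}\le D^{-100}$, and the map $a\mapsto a-\nabla Q(a)/D$ is nonexpansive. Summing over the steps therefore gives
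\[
|\xi^k-\xi^0|\lesssim D^{50+14-100}=D^{-36},\qquad|a^k-\bar a^k|\lesssim D^{50+7-100}=D^{-43}.
\]
So the supposition also holds at step $k$, and by induction these bounds hold up to $k_*$. The final parameters $(a,\xi)$ lie in $\Theta$, and they satisfy $|a|\lesssim D^6$ and $\wh\Risk(a,\xi)\le Q(\bar a^{k_*})+O(D^{-43})$. With Eq.~\eqref{eq:U}, this proves Eq.~\eqref{eq:excess}. Cauchy--Schwarz in Eq.~\eqref{eq:net} gives
\[
\sup|f'|\lesssim|a|\lesssim D^6,\qquad\sup|f''|\lesssim\omega|a|\lesssim D^{18}.
\]

\emph{Step 4: derivatives.} Let $e=f-f_s^*$. Evaluate all functions at $Y_s$, and write $\|\cdot\|_{L^2}$ for the $L^2$ norm of a random variable. By Eq.~\eqref{eq:pyth}, $\|e\|_{L^2}\lesssim D^{-19}$. Gaussian integration by parts gives $\E[Zee']=\sqrt s\,\E[(e')^2+ee'']$, where all terms are integrable by Lemma~\ref{lem:scalar}. By the same lemma,
\[
\E(e')^2\le\|e\|_{L^2}\bigl(\|e''\|_{L^2}+s^{-1/2}\|Ze'\|_{L^2}\bigr)\lesssim D^{-19}D^{18}=D^{-1}.
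\]
Since $\E(f_s^{*\prime})^2=M'(s)\le3$, this bounds the first term of Eq.~\eqref{eq:deriv}. Conditioning on $Y_s$ in Eq.~\eqref{eq:heat} gives $\partial_s\Risk(f;s)=\E(f')^2+\E[ef'']$, and $|\E[ef'']|\lesssim D^{-1}$. This bounds the second term.
\end{proof}

\subsection{Stability of the Bayes recursion}\label{sec:depth}

The slope $F'$ can exceed $1$, so multiplying worst-case Lipschitz constants gives an exponential bound. Along the actual trajectory the product is much smaller.

\begin{lemma}\label{lem:depth}
For every $L\ge1$, the sequence $(F'(s_j^*))_{0\le j\le L}$ is $K$-stable with $K\lesssim L^2$.
\end{lemma}

\begin{proof}
Write $s_j=s_j^*$, $\gamma_j=F'(s_j)$ and $H=1000\max(1,1/\delta)$. By Lemma~\ref{lem:scalar}, $0\le F'\le H$ and $|F''(s)|\le H/s$. Since $\sigma^2\le F\le s_0$ and $F$ is nondecreasing, the sequence $(s_j)$ is nonincreasing. The function $\Delta(s)=s-F(s)$ is nonnegative on $[s_j,\infty)$ for every $j$. Indeed, $F\le s_0$ everywhere, and $F(s)\le s_{i+1}\le s$ on $[s_{i+1},s_i]$. The relative steps $\nu_j=\Delta(s_j)/s_j=1-s_{j+1}/s_j$ satisfy
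\[
\textstyle\sum_j\nu_j\le\log(s_0/\sigma^2).
\]
We bound $\gamma_a\cdots\gamma_b$. After discarding trailing factors smaller than $1$, we may assume that $\gamma_b\ge1$.

\emph{Small steps have slope close to one.} We claim that
\begin{equation}\label{eq:glaeser}
(1-\gamma_j)^2\le4H\nu_j\qquad\text{for }j\le b .
\end{equation}
This is a local form of Glaeser's inequality for nonnegative functions. Let $y=(\gamma_j-1)s_j/(2H)$. Then $|y|\le s_j/2$, and $|F''|\le2H/s_j$ on $[s_j/2,\infty)$. We have $s_j+y\ge s_b$. This is clear if $y\ge0$. If $y<0$, then $F'<1$ on $(s_j+y,s_j]$, so this interval does not contain $s_b$. Therefore
\[
0\le\Delta(s_j+y)\le\Delta(s_j)+(1-\gamma_j)y+\frac{Hy^2}{s_j}=s_j\Bigl(\nu_j-\frac{(1-\gamma_j)^2}{4H}\Bigr).
\]

\emph{A potential.} Let $\lambda=1/(8\sqrt HL)$, $V_j=\nu_j+\lambda^2$ and $c=1/(16H)$. We claim that for $j<b$,
\begin{equation}\label{eq:potential}
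\gamma_j\le\frac{V_{j+1}}{V_j}\exp(C_H\nu_j+1/L),
\end{equation}
where $C_H$ depends only on $H$.

Suppose first that $\nu_j\le c$. Then $\gamma_j\ge1/2$ by Eq.~\eqref{eq:glaeser}. Taylor's formula applied to $\Delta(s_{j+1})=F(s_j)-F(s_{j+1})$ gives $\nu_{j+1}\ge\gamma_j\nu_j-H\nu_j^2$. Also $|\gamma_j-1|\lambda\le2\lambda\sqrt{H\nu_j}\le\sqrt HV_j$. Hence
\[
V_{j+1}\ge\gamma_jV_j-H\nu_j^2-(\gamma_j-1)\lambda^2\ge\gamma_jV_j\Bigl(1-2H\nu_j-\frac1{4L}\Bigr).
\]
As $2H\nu_j+1/(4L)\le3/8$, this implies Eq.~\eqref{eq:potential}.

Suppose next that $\nu_j>c$. We show that $\nu_{j+1}\ge c/4$. If $\nu_{j+1}\le c$, then $\gamma_{j+1}\ge1/2$ by Eq.~\eqref{eq:glaeser}. So $F'\ge1/4$ on $[s_{j+1},(1+c)s_{j+1}]\subseteq[s_{j+1},s_j]$, which gives $F(s_j)-F(s_{j+1})\ge cs_{j+1}/4$, as required. Thus $\gamma_jV_j/V_{j+1}\le8H/c$, which is at most $\exp(C_H\nu_j)$ for large $C_H$.

Multiplying Eq.~\eqref{eq:potential} over $a\le j<b$, and using $\lambda^2\le V_j\le2$ and $\gamma_b\le H$, we get
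\[
\gamma_a\cdots\gamma_b\le2eH\lambda^{-2}(s_0/\sigma^2)^{C_H}\lesssim L^2.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:prop}
Let $\ell\le L$ and $\rho\le1/(C_0L^6)$. Suppose that $\wh s_0=s_0$ and $0\le\wh s_{j+1}-F(\wh s_j)\le\rho$ for $j<\ell$. Then $0\le\wh s_j-s_j^*\lesssim L^3\rho$ for all $j\le\ell$.
\end{corollary}

\begin{proof}
The differences $e_j=\wh s_j-s_j^*$ are nonnegative because $F$ is nondecreasing. They satisfy $e_{j+1}\le(F'(s_j^*)+He_j/\sigma^2)e_j+\rho$. Suppose that $e_0,\dots,e_j\le3K(L+1)\rho$. The assumption on $\rho$ then gives $He_i/\sigma^2\le1/(KL)$ for $i\le j$, so Lemma~\ref{lem:stable} gives $e_{j+1}\le3K(L+1)\rho$.
\end{proof}

\subsection{Putting the pieces together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the training example satisfies the conclusion of Lemma~\ref{lem:uniform}, and note that $d^{-1/5}\le D^{-38}$. Let $(\wh s_j)$ be the state evolution of the trained denoisers. We show by induction on $\ell$ that $\wh f_\ell$ satisfies the conclusions of Lemma~\ref{lem:layer} with $s=\wh s_\ell$, losing probability $D^{-100}$ at each layer.

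Assume this for all $j<\ell$. By Eq.~\eqref{eq:excess} and Corollary~\ref{cor:prop},
\begin{equation}\label{eq:close}
0\le\wh s_j-s_j^*\lesssim L^3D^{-38}\qquad(j\le\ell).
\end{equation}
In particular $\sigma^2\le\wh s_j\le s_0+1$. By Eqs.~\eqref{eq:deriv} and~\eqref{eq:close} and Lemma~\ref{lem:scalar}, the numbers $\gamma_j$ and $\beta_j$ of the trained denoisers are at most $F'(s_j^*)+O(D^{-1/2})$ for $j<\ell$. Since $D\ge C_0L^6$, the error term is at most $1/(KL)$, with $K$ from Lemma~\ref{lem:depth}. So both sequences are $3K$-stable, and $\wh f_0,\dots,\wh f_{\ell-1},f_\theta$ is $N^7$-admissible for every $\theta\in\Theta$.

Lemma~\ref{lem:uniform} now gives Eq.~\eqref{eq:U} with $r=r_\ell$ and $s=\wh s_\ell$. The initialization of layer $\ell$ is independent of the training example and of the earlier layers. So Lemma~\ref{lem:layer} applies, which completes the induction.

The test instance $(A',x',\varsigma')$ has the same law as the training instance. It therefore also satisfies the conclusion of Lemma~\ref{lem:uniform} with probability $1-O(d^{-1/4})$. That conclusion covers all admissible sequences at once, so it applies to $\wh f_0,\dots,\wh f_\ell$ even when $A'=A$. Hence
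\[
\bigl|\|\wh x_{\ell+1}'-x'\|^2-M(s_\ell^*)\bigr|\le d^{-1/5}+\bigl(\Risk(\wh f_\ell;\wh s_\ell)-M(\wh s_\ell)\bigr)+3(\wh s_\ell-s_\ell^*)\lesssim L^3D^{-38}.
\]
For the second claim, $\Risk(\wh f_\ell;s)^{1/2}$ is Lipschitz in $\sqrt s$ with constant $\sup|\wh f_\ell'|\lesssim D^6$. So $\Risk(\wh f_\ell;s_\ell^*)-M(s_\ell^*)\lesssim L^3D^{-32}$, and the claim follows from Eq.~\eqref{eq:pyth}. The total failure probability is at most $O(d^{-1/4})+(L+1)D^{-100}\le1/D$.
\end{proof}

\noindent The guarantee in~\cite{KSCE24} is stated in expectation, and this form follows too. Fix $L,D,N$ and a successfully trained network, and draw an independent test instance. The first bound in Eq.~\eqref{eq:main} fails with probability $O(d^{-1/4})$. The test error is at most $(N(1+\|A'\|_{\mathrm{op}}))^{CL}(1+\|x'\|^2+\|\varsigma'\|^2)$, whose second moment is bounded in $d$. So the expected test error is within $C_0L^3D^{-38}+o_d(1)$ of $\MSE(\ell)$.

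For bounded priors, the same tools show that Bayes AMP itself attains the benchmark at these depths.

\begin{corollary}
Suppose that $|X|\le R$ and $d\ge(C_0L^2)^{C_3}$. With probability $1-O(d^{-1/4})$, the iterates of Bayes AMP satisfy $\bigl|\|x_{\ell+1}-x\|^2-\MSE(\ell)\bigr|\le d^{-1/5}$ for all $\ell\le L$.
\end{corollary}

\begin{proof}
The $k$th derivative of $f_s^*$ is $s^{-k}$ times the $(k+1)$st posterior cumulant, so the denoisers are $O(1)$-regular. By Lemma~\ref{lem:scalar} and Eq.~\eqref{eq:heat}, $\gamma_j=\beta_j=F'(s_j^*)$. By Lemma~\ref{lem:depth}, we may apply Lemma~\ref{lem:fixed} with $B=C_0L^2$ for each $\ell\le L$.
\end{proof}

\subsection{The cubic amplification is optimal}\label{sec:sharp}

If every layer has excess risk exactly $\delta\rho$, state evolution becomes $\wh s_{j+1}=F(\wh s_j)+\rho$. We show that the effect on the final error can be of order $L^3\rho$. The mechanism is the classical slow passage near a saddle-node bifurcation~\cite{PM80}.

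\begin{proposition}
Let $p$ be uniform on $\{-1,1\}$. There are $\delta,c>0$, a sequence of depths $L\to\infty$, and noise levels $\sigma_L$ with a positive limit, such that the recursion $\wh s_0=s_0$, $\wh s_{j+1}=F(\wh s_j)+\rho$ satisfies $\partial_\rho M(\wh s_L)|_{\rho=0}\ge cL^3$.
\end{proposition}

\begin{proof}
For this prior $M'>0$, $M<1$ and $M(s)\le4\Pr[Z>s^{-1/2}]$. So $M(s)/s$ tends to zero at $0$ and at $\infty$, and it attains its maximum $\delta_0$ at some $s^\circ$. Choose $0<a<s^\circ$ with $M(a)<\delta_0a$. For $\delta$ slightly above $\delta_0$, the function $I(s)=s-M(s)/\delta$ is positive and $I(s^\circ)<I(a)$. By Sard's theorem we can take such a $\delta$ that is a regular value of $M'$. The largest minimizer $s_c$ of $I$ on $[a,\infty)$ is then an interior point with $I''(s_c)>0$.

Put $\sigma^2=I(s_c)-\mu$ for small $\mu>0$. In the rest of this proof, implied constants are independent of $\mu$. We have $s_0-s_c=(1-M(s_c))/\delta-\mu>0$, and for a fixed small $r>0$,
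\[
\Delta(s)=s-F(s)\asymp\mu+(s-s_c)^2\qquad\text{on }[s_c-r,s_0].
\]
Let $L$ be the last index with $s_L^*\ge s_c-r$. Either $s^*_L\le s_c-r/2$ or $\Delta(s_L^*)\ge r/2$, so $\Delta(s_L^*)\gtrsim1$.

For $k\ge0$, at most $O(1+2^{-k}\mu^{-1/2})$ of the iterates up to $L$ lie at distance between $2^k\sqrt\mu$ and $2^{k+1}\sqrt\mu$ from $s_c$. Within distance $\sqrt\mu$ the steps have size $\asymp\mu$, and the first iterate below $s_c$ is at least $F(s_c)=s_c-\mu$. So the number of iterates in this window is $\asymp\mu^{-1/2}$, and $L\asymp\mu^{-1/2}$.

The ratio $\Delta(s^*_{j+1})/\Delta(s^*_j)$ is a value of $F'$ on $[s^*_{j+1},s^*_j]$. Since $\log F'$ is Lipschitz on $[s_c-r,s_0]$ and these intervals have bounded total length, $\prod_{j=k}^{L-1}F'(s^*_j)\asymp\Delta(s^*_L)/\Delta(s^*_k)$. Therefore
\[
\partial_\rho\wh s_L\big|_{\rho=0}=\sum_{k=1}^L\prod_{j=k}^{L-1}F'(s_j^*)\asymp\sum_{k=1}^L\frac{\Delta(s_L^*)}{\Delta(s_k^*)}\gtrsim\mu^{-3/2}\asymp L^3 .
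\]
Finally, $M'(s_L^*)\gtrsim1$. Let $\mu\to0$.
\end{proof}

\section{Outlook}

We have shown that layerwise gradient descent learns Bayes AMP for compressed sensing with width, training time and dimension polynomial in the depth and the inverse accuracy. Apart from the amplification factor $L^3$, our exponents are far too large to explain the success of these networks in a few hundred dimensions. It would be interesting to find the true depth at which state evolution fails near the algorithmic threshold.

The proof uses three bounded derivatives of the denoisers, so it does not cover exact ReLU units. It also relies on a Gaussian matrix and on $\sigma>0$. The questions raised in~\cite{KSCE24} about non-product priors and rank-one matrix estimation remain open. Theorem~\ref{thm:se} concerns symmetric matrices and may help with the latter, but an uninformative initialization would require following an overlap of order $d^{-1/2}$, which is smaller than our error terms.

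\end{document}
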